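# A Short Proof That Invariant Attention Clusters Nearby SE(2) Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant attention repeatedly replaces each image by a weighted mean taken modulo rigid motions. We give a short proof of its uniqueness and clustering theorems for smooth images without self-symmetries. Suppose the image orbits have reach at least $\rho$, their pairwise distances are at most $R\le\rho/1000$, and the kernel parameter $\beta\ge0$ satisfies $\beta R^2\le 1/16$. Then all the means exist and are unique up to transformation, and each iteration at least halves every pairwise distance. The reach assumption concerns only the input images.

## 1 Introduction

The paper [IA] has two main results: the invariant mean is unique (Theorem D.1), and invariant attention contracts nearby orbits at a linear rate (Theorem E.1). Its proof bounds the Hessian of the mean's objective from below. To do so, it differentiates the projection onto an orbit, expands the derivative in a Neumann series, and compares normal spaces along and across orbits. We know of no other proof.

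We replace this analysis by two inequalities for chords of an orbit (Lemma 3.1). Substituting them into the expansion of a square shows that the objective grows quadratically. This gives uniqueness and stability together. Averaging the second inequality shows that a mean is almost as regular as its inputs, so the argument can be iterated.

The proof in [IA] treats one step only, and its reach assumption does not explicitly cover later iterates, which mix several copies of each input. We cover all steps under a weaker assumption. The only result about reach that we import is Federer's inequality (2.2).

**Related Work.** Quadratic growth at a barycenter is known as a variance inequality (Sturm, 2003). Ahidar-Coutrix et al. (2020) and Le Gouic et al. (2023) derive such inequalities assuming that geodesics extend. The latter also compare two barycenters by adding the relations for each, as we do. That an orbit mean is an average of aligned representatives is standard; see Mixon et al. (2026) for finite groups. Our inequality (3.3) is a chord version of (D.51) in [IA], and the frame in Lemma 3.2 is that of Milnor (1976). Without the group, the iteration is Gaussian blurring mean shift, whose cubic convergence on Gaussian data was found by Carreira-Perpiñán (2006).

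## 2 Overview of the Analysis

**Data and Assumptions.** The group $G=\mathrm{SE}(2)$ acts on the real Hilbert space $L^2(\mathbb R^2)$ by the linear isometries $gx=x\circ g^{-1}$. Call $x$ *smooth* if $g\mapsto gx$ is a smooth map into $L^2$, and *asymmetric* if this map is injective. We assume both properties of the inputs $v_1,\dots,v_n$. This is the setting of [IA, Section B], where each orbit $S_x=Gx$ is a submanifold parametrized by $G$.

The Lie algebra $\mathfrak g$ acts on smooth images by skew-symmetric operators. It is spanned by $\partial_1$, $\partial_2$ and $J=u_1\partial_2-u_2\partial_1$, with
$$[\partial_1,\partial_2]=0,\qquad[\partial_1,J]=\partial_2,\qquad[\partial_2,J]=-\partial_1 .$$

**Distances and Alignment.** The distance between orbits, $d(x,y)=\inf_g\|gx-y\|$, is a pseudometric because $G$ acts by isometries. Call $x,y$ *aligned* if $\|x-y\|=d(x,y)$. If they are aligned and $x$ is smooth, first-order optimality gives $y-x\perp\mathfrak gx$.

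Approximation by compactly supported functions shows that $\langle gx,y\rangle\to0$ as $g\to\infty$. Hence
$$\{g:\|gx-y\|\le t\}\ \text{ is compact whenever } t<\|x\|.\tag{2.1}$$
So orbits are closed, and $d(x,y)$ is attained whenever it is less than $\|x\|$. For smooth asymmetric $x$, the orbit is embedded and has tangent space $\mathfrak gy$ at $y$.

**Reach.** A closed set $S$ has reach at least $\rho$ if every point at distance less than $\rho$ has a unique nearest point in $S$. If the nearest point is also continuous on that neighborhood, then
$$\operatorname{dist}(z-y,\ T_yS)\le\frac{\|z-y\|^2}{2\rho}\qquad(y,z\in S),\tag{2.2}$$
where $T_yS$ is the tangent cone. This is due to Federer (1959, Theorem 4.18). For Hilbert spaces see Thibault (2023, Theorem 15.28 and Proposition 15.38), restated in Rmoutil and Zajíček (2026, Section 2.3).

For the orbit of an asymmetric $x$, continuity is automatic. The origin is equidistant from all of $S_x$, so $\rho\le\|x\|$. If $z_k\to z$ with $d(x,z)<\rho$, then by (2.1) the nearest points of the $z_k$ eventually lie in a compact set. Each of their limit points is nearest to $z$, and that point is unique.

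**Invariant Attention.** For a probability vector $w$, an *invariant mean* of $x_1,\dots,x_n$ is a minimizer over $L^2$ of
$$\varphi_w(\mu)=\sum_i w_i\,d^2(\mu,x_i).$$
Fix $\beta\ge0$ and set $v_j^{(0)}=v_j$. The feature $v_j^{(p+1)}$ is an invariant mean of $v_1^{(p)},\dots,v_n^{(p)}$ with weights
$$W_{ij}\propto\exp\big(-\beta\,d^2(v_i^{(p)},v_j^{(p)})\big),\qquad\sum_iW_{ij}=1 .$$
Write $R^{(p)}=\max_{j,k}d(v_j^{(p)},v_k^{(p)})$.

**Theorem 2.1 (Uniqueness and Clustering)** *Let $v_1,\dots,v_n$ be smooth asymmetric images whose orbits have reach at least $\rho>0$. Suppose that*
$$R^{(0)}\le\rho/1000,\qquad\beta\,(R^{(0)})^2\le1/16 .$$
*Then for every $p\ge0$ and every probability vector, the features $v^{(p)}_i$ have an invariant mean, unique up to transformation. Moreover, for all $j,k$,*
$$d\big(v_j^{(p+1)},v_k^{(p+1)}\big)\le8\beta\,(R^{(p)})^2\,d\big(v_j^{(p)},v_k^{(p)}\big)\le\tfrac12\,d\big(v_j^{(p)},v_k^{(p)}\big).\tag{2.3}$$
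*In particular, $R^{(p)}\le2^{-p}R^{(0)}$.*

In place of $\rho$, [IA] uses the infimum $\rho_{\min}$ of the reaches of the orbits of all convex combinations $\sum_i\alpha_ig_iv_i$. The inputs are among these combinations. So Theorem 2.1 yields Theorems D.1 and E.1 of [IA] with $c=1/1000$, $c'=1/16$ and $\varepsilon=1/2$. Remark 5.1 compares the two hypotheses further.

## 3 Linearizing Transformations

Each $g\in G$ equals $e^\xi$ for exactly one $\xi\in\mathfrak g$ whose $J$-coefficient lies in $(-\pi,\pi]$. Denote this $\xi$ by $\log g$, and write $\Delta_g=g-1$. For $r>0$, call a smooth image $x$ **$r$-regular** if $\|x\|\ge r$ and
$$\|(\Delta_g-\log g)x\|\le\frac{\|\Delta_gx\|^2}{r}\qquad\text{whenever }\|\Delta_gx\|<r.\tag{3.1}$$
Regularity persists when $r$ is decreased. It also passes from $x$ to its whole orbit, because $\log$ commutes with conjugation. The left side of (3.1) is convex in $x$, which will let us take averages.

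**Lemma 3.1 (Chord Inequalities)** *Let $x$ be $r$-regular, and let $y$ be aligned with $x$, with $\|y-x\|\le\epsilon r$. Then for all $g\in G$,*
$$\langle y-x,\Delta_gx\rangle\le\epsilon\|\Delta_gx\|^2,\tag{3.2}$$
$$\langle\Delta_gy,\Delta_gx\rangle\ge(1-2\epsilon)\|\Delta_gx\|^2.\tag{3.3}$$

**Proof** If $\|\Delta_gx\|\ge r$, then (3.2) follows from Cauchy–Schwarz. Otherwise it follows from (3.1), since $y-x\perp(\log g)x$. Next, $\Delta_g^*\Delta_g=-\Delta_g-\Delta_{g^{-1}}$ and $\|\Delta_{g^{-1}}x\|=\|\Delta_gx\|$. Adding (3.2) for $g$ and $g^{-1}$ therefore gives $\langle\Delta_g(y-x),\Delta_gx\rangle\ge-2\epsilon\|\Delta_gx\|^2$, which is (3.3). ■

The next lemma is applied only to the inputs in the proof of Theorem 2.1.

**Lemma 3.2 (Reach Implies Regularity)** *If $x$ is smooth and asymmetric and $S_x$ has reach at least $\rho>0$, then*
$$\|\xi^2x\|\le4\|\xi x\|^2/\rho\qquad(\xi\in\mathfrak g),\tag{3.4}$$
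*and $x$ is $\rho/16$-regular.*

**Proof** *The bound (3.4).* Apply (2.2) to $x$ and $e^{t\xi}x$, and let $t\to0$. This bounds the normal part of $\xi^2x$ by $\|\xi x\|^2/\rho$. For the tangential part, skew-symmetry gives
$$\langle\xi^2x,\chi x\rangle=-\langle\xi x,[\xi,\chi]x\rangle\qquad(\chi\in\mathfrak g).\tag{3.5}$$
So it suffices to prove $\|[\xi,\chi]x\|\le3\|\xi x\|\|\chi x\|/\rho$.

Rotate the axes so that $\partial_1x\perp\partial_2x$. Moving the origin adds an arbitrary combination of $\partial_1,\partial_2$ to $J$, so we can make $Jx$ orthogonal to both. Let $a_1\ge a_2$ and $a_3$ be the norms of these three nonzero vectors. By (3.5), the vectors $\partial_1^2x,\partial_2^2x,J^2x$ are normal, so their norms are at most $a_1^2/\rho,\ a_2^2/\rho,\ a_3^2/\rho$.

Fourier expansion in the polar angle gives $\|Jx\|\le\|J^2x\|$, so $a_3\ge\rho$. Also $\|\partial_1\partial_2x\|^2=\langle\partial_1^2x,\partial_2^2x\rangle\le(a_1a_2/\rho)^2$. Hence (3.5) with $\xi=\partial_1+\partial_2$ and $\chi=J$ gives
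$$a_1^2-a_2^2=2\langle\partial_1\partial_2x,Jx\rangle\le2a_1a_2a_3/\rho ,$$
and so $a_1/a_2\le1+2a_3/\rho\le3a_3/\rho$.

The basis $(e_1,e_2,e_3)=(\partial_1/a_1,\partial_2/a_2,J/a_3)$ is orthonormal for the norm $\xi\mapsto\|\xi x\|$. We have $[e_1,e_2]=0$, while $[e_1,e_3]$ and $[e_2,e_3]$ are orthogonal with norms at most $a_1/(a_2a_3)\le3/\rho$. Their coefficients in $[\xi,\chi]$ are, up to sign, two components of the cross product $\xi\times\chi$. This proves the bracket bound, and with it (3.4).

*Regularity.* We saw in Section 2 that $\|x\|\ge\rho$. Taylor's formula and (3.4) give
$$\|e^\xi x-x-\xi x\|\le2\|\xi x\|^2/\rho.\tag{3.6}$$
On the ball $K=\{\xi:\|\xi x\|\le\rho/4\}$, we therefore have $\|e^\xi x-x\|\ge\|\xi x\|/2$. The $J$-coefficient of any $\xi\in K$ has size at most $\rho/(4a_3)\le1/4$. So on $K$ the exponential is a local diffeomorphism and $\log e^\xi=\xi$.

Suppose $\|\Delta_gx\|<\rho/16$, and let $\xi$ minimize $\|gx-e^\xi x\|$ over $K$, with minimum $\delta$. This function is less than $\rho/16$ at $0$ and greater than $\rho/16$ on $\partial K$. Thus $\xi$ is interior, and $gx-e^\xi x$ is normal to $S_x$ at $e^\xi x$. Now (2.2) reads $\delta\le\delta^2/(2\rho)$, which forces $\delta=0$. By asymmetry $g=e^\xi$, so $\xi=\log g$. Since $\|\xi x\|\le2\|\Delta_gx\|$, the right side of (3.6) is at most $8\|\Delta_gx\|^2/\rho$. This gives (3.1) with $r=\rho/16$. ■

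## 4 Proof of Uniqueness and Stability of the Mean

Throughout this section, $x_1,\dots,x_n$ are $r$-regular and $R=\max_{i,j}d(x_i,x_j)\le r/52$.

**Theorem 4.1 (Stability of the Invariant Mean)** *Under these assumptions, invariant means exist. If $\mu,\nu$ are invariant means for weights $w,w'$, then*
$$d(\mu,\nu)\le4R\,\|w-w'\|_1 .$$
*In particular, the mean for given weights is unique up to transformation.*

**Proof** By Lemma 4.2 below, means exist, and each lies within $R$ of one orbit $S_{x_i}$ and within $2R$ of all of them. So $d(\mu,\nu)\le3R$, and Lemma 4.3 applies at both $\mu$ and $\nu$. Adding the two resulting inequalities gives
$$d^2(\mu,\nu)\le\sum_i(w_i-w_i')\big(d^2(\nu,x_i)-d^2(\mu,x_i)\big)\le\|w-w'\|_1\cdot4R\,d(\mu,\nu).$$
For $w=w'$ we get $d(\mu,\nu)=0$, so $\nu\in S_\mu$ because orbits are closed. ■

### 4.1 Regularity of the Mean

**Lemma 4.2** *An invariant mean exists for every $w$. Every such mean $\mu$ is $(r-4R)$-regular and satisfies $\min_id(\mu,x_i)\le R$ and $\max_id(\mu,x_i)\le2R$. Once each $x_i$ is transformed to be aligned with $\mu$, we have $\mu=\sum_iw_ix_i$.*

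**Proof** Since $\varphi_w(x_1)\le R^2$, we need only consider points $z$ with $\varphi_w(z)\le R^2$. Such a point is within $R$ of some orbit, hence within $2R$ of all. By (2.1) we can choose $g_ix_i$ aligned with $z$. Their average $z'=\sum_iw_ig_ix_i$ satisfies
$$\varphi_w(z')\le\sum_iw_i\|z'-g_ix_i\|^2=\varphi_w(z)-\|z-z'\|^2 .\tag{4.1}$$
If we first align $z$ with $x_1$, then $\|g_ix_i-x_1\|\le4R$, so (2.1) confines $z'$ to a fixed compact set. The continuous function $\varphi_w$ therefore attains its minimum. By (4.1), every minimizer satisfies $z=z'$.

Now align the $x_i$ with a mean $\mu$. Then $\mu=\sum_iw_ix_i$ is smooth, and $\|\mu\|\ge r-2R$. Averaging (3.3) with $\epsilon=2R/r$ gives
$$\|\Delta_g\mu\|^2=\sum_iw_i\langle\Delta_g\mu,\Delta_gx_i\rangle\ge\Big(1-\frac{4R}{r}\Big)\sum_iw_i\|\Delta_gx_i\|^2 .$$
If $\|\Delta_g\mu\|<r-4R$, then $\|\Delta_gx_i\|\le\|\Delta_g\mu\|+2\|x_i-\mu\|<r$ for all $i$. Hence
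$$\|(\Delta_g-\log g)\mu\|\le\sum_iw_i\frac{\|\Delta_gx_i\|^2}{r}\le\frac{\|\Delta_g\mu\|^2}{r-4R}.\qquad■$$

### 4.2 Quadratic Growth of the Objective

**Lemma 4.3** *If $\mu$ minimizes $\varphi_w$ and $d(\mu,\nu)\le3R$, then*
$$\varphi_w(\nu)\ge\varphi_w(\mu)+\tfrac12d^2(\mu,\nu).$$

**Proof** The images $\mu$ and $x_i$ are all $(r-4R)$-regular, and $r-4R\ge48R$. Align $\nu$ and every $x_i$ with $\mu$, and put $h=\nu-\mu$. Lemma 3.1 applies with $\epsilon=1/16$ to the pairs $(x_i,\mu)$, $(\mu,x_i)$ and $(\mu,\nu)$. For fixed $i$ and $g$, with $a=\Delta_gx_i$ and $b=\Delta_g\mu$, it gives
$$\langle\mu-x_i,a\rangle\le\tfrac1{16}\|a\|^2,\qquad\langle h,b\rangle\le\tfrac1{16}\|b\|^2,\qquad\langle a,b\rangle\ge\tfrac78\max\{\|a\|^2,\|b\|^2\}.$$
Set $Q=\|a\|^2+\|b\|^2$. The last inequality implies $\|a-b\|^2\le Q/8$ and $\|b\|\le\frac87\|a\|$, so $\frac38Q\le\|a\|^2$. Expanding the square,
$$\begin{aligned}\|\nu-gx_i\|^2-\|\nu-x_i\|^2&=\|a\|^2-2\langle\mu-x_i,a\rangle-2\langle h,b\rangle-2\langle h,a-b\rangle\\&\ge\|a\|^2-\tfrac18Q-2\|a-b\|^2-\tfrac12\|h\|^2\\&\ge-\tfrac12\|h\|^2 .\end{aligned}$$
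Take the infimum over $g$ and then average over $i$. Since $\mu=\sum_iw_ix_i$,
$$\varphi_w(\nu)\ge\sum_iw_i\|\nu-x_i\|^2-\tfrac12\|h\|^2=\varphi_w(\mu)+\tfrac12\|h\|^2.\qquad■$$

## 5 Proof of Convergence

**Proof of Theorem 2.1** Write $x_i=v_i^{(p)}$ and $R=R^{(p)}$. We show by induction on $p$ that $\beta R^2\le1/16$ and that all the $x_i$ are $r$-regular for some $r\ge52R$. For $p=0$, Lemma 3.2 supplies $r=\rho/16$.

Assume this holds at step $p$. Theorem 4.1 gives existence and uniqueness of the means. To compare the weights for $j$ and $k$, put
$$s_i=\beta\big(d^2(x_i,x_j)-d^2(x_i,x_k)\big),\qquad\text{so that}\qquad|s_i|\le2\beta R\,d(x_j,x_k).$$
The probability vectors $q_i(t)\propto W_{ij}e^{ts_i}$, for $0\le t\le1$, join $W_{:,j}$ to $W_{:,k}$. With $\bar s=\sum_iq_is_i$,
$$\|q'(t)\|_1=\sum_iq_i|s_i-\bar s|\le\Big(\sum_iq_is_i^2-\bar s^2\Big)^{1/2}\le\max_i|s_i| .$$
Hence $\|W_{:,j}-W_{:,k}\|_1\le2\beta R\,d(x_j,x_k)$, and Theorem 4.1 gives (2.3). In particular $R^{(p+1)}\le R/2$. By Lemma 4.2 the new features are $(r-4R)$-regular, and $r-4R\ge48R\ge52R^{(p+1)}$. This completes the induction. ■

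**Remark 5.1 (The Convex Combination Reach)** There is a further reason to state the theorem with $\rho$, which the proof above does not use. Each input orbit has positive reach, by homogeneity and the tubular neighborhood theorem. In contrast, definition (B.9) of [IA], read literally, gives $\rho_{\min}=0$ whenever $n\ge2$.

To see this, let $t_L$ be translation by $(L,0)$ and set $y_L=(1-L^{-1})v_1+L^{-1}t_Lv_2$, so that $y_L\to v_1$. For large $L$, the image $y_L$ is asymmetric. Otherwise, along a sequence $L\to\infty$ it would be fixed by nontrivial rotations, and after taking powers, by rotations with angle in $[\pi/2,3\pi/2]$. By (2.1) these would accumulate at a nontrivial symmetry of $v_1$.

Since $Jt_L=t_L(J+L\partial_2)$, we have $\|Jy_L\|=O(1)$, while $\|J^2y_L\|/L\to\|\partial_2^2v_2\|>0$. By (3.4), the reach of $S_{y_L}$ is $O(1/L)$. Theorem 2.1 thus proves the conclusions of [IA] under a hypothesis that distinct orbits can satisfy.

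## References

[IA] *Invariant Attention: Provable Clustering Under Transformations.* Manuscript, Appendices A–F.

A. Ahidar-Coutrix, T. Le Gouic and Q. Paris. Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probab. Theory Related Fields*, 2020. arXiv:1806.02740.

M. Á. Carreira-Perpiñán. Fast nonparametric clustering with Gaussian blurring mean-shift. *ICML*, 2006.

H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93:418–491, 1959.

T. Le Gouic, Q. Paris, P. Rigollet and A. J. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.*, 2023. arXiv:1908.00828.

J. Milnor. Curvatures of left invariant metrics on Lie groups. *Adv. Math.* 21:293–329, 1976.

D. G. Mixon, T. Needham and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.

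M. Rmoutil and L. Zajíček. Some remarks on prox-regular sets in Hilbert spaces. arXiv:2612.16616, 2026.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338:357–390, 2003.

L. Thibault. *Unilateral Variational Analysis in Banach Spaces, Part II: Special Classes of Functions and Sets.* World Scientific, 2023.
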